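# How much can unlabeled data improve generalization in self-training? An exact one-hidden-layer learning curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative self-training repeatedly refits a network to a few labeled samples and to its own predictions on unlabeled ones. For one-hidden-layer ReLU networks with $K$ neurons and Gaussian inputs in dimension $d$, the guarantee of Zhang et al. (2022) needs order $K^3d$ labels and gives only upper bounds. We compute the generalization error of every round exactly, for large $K$ and a nearby initial model, from $\alpha Kd$ labeled and $\beta Kd$ unlabeled samples with $\alpha+\beta>1$. As the rounds proceed, the ratio of current to initial error tends to
$$(1-\alpha)_+\Big(1+\frac{\alpha}{\alpha+\beta-1}\Big).$$
No algorithm can guarantee a ratio below $1-\alpha$, and gradient descent on the labels alone can stall at a ratio near one. For every finite $K$, we also prove linear convergence to the ground truth from $O(Kd)$ samples.

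## 1 Introduction

Self-training (Lee, 2013) labels unlabeled inputs with the current model, retrains on the true and pseudo labels together, and repeats. Pseudo labels add no information about the target, so it is not obvious what the procedure gains.

Zhang et al. (2022) study this question for a one-hidden-layer network with true weights $W^*$. Their main theorem uses between $N^*/4$ and $N^*$ labels, where $N^*\asymp K^3d\log q$ and $q^{-d}$ is the failure probability. It starts within relative distance $O(K^{-3/2})$ of $W^*$. It concludes that the distance to $W^*$ is multiplied by at most $2(1-\hat\lambda)(1+O(M^{-1/2}))$, where $\hat\lambda$ is the effective weight of the labeled loss and $M$ counts the unlabeled samples. Their second theorem gives exact recovery when the number of labels is close to $N^*$.

Both theorems use many more labels than the network has weights. They also leave open whether the dependence on $M$ is sharp, and whether supervised training would do as well.

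**Contributions.**

**1. An exact learning curve, also with fewer labels than weights.** Theorem 1 gives the limiting error of each round as an explicit function of both sample sizes and $\hat\lambda$. The cost of a finite unlabeled sample decays as $1/M$.

**2. Optimality, and a separation from supervised training.** Theorem 2 shows that self-training approaches the best possible worst-case factor as $M$ grows. It also gives instances on which supervised gradient descent makes almost no progress.

**3. Zero error in place of a constant-factor gain.** Theorem 3 is non-asymptotic. It gives exact recovery with fewer labels and a larger initial region than either earlier theorem, for every $\hat\lambda\in(0,1]$.

### 1.1 Related works

**Theory of self-training.** The idea closest to ours is due to Raghunathan et al. (2020). In noiseless linear regression with infinite unlabeled data, they view self-training as a projection onto the label constraints in the population norm. Amari et al. (2021) study preconditioning by a Fisher matrix estimated from unlabeled data. In a linear model, one round with equal sample weights is pooled least squares under model shift, whose risk was computed by Yang et al. (2020). Oymak and Gulcu (2020), Takahashi (2022) and Wu et al. (2026) give sharp analyses of other self-training schemes for linear predictors. Wei et al. (2021) treat deep networks through global minimizers of a consistency-regularized loss. We know of no earlier exact learning curve for self-training that trains a hidden layer.

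**Supervised recovery.** Zhong et al. (2017) and X. Zhang et al. (2019) recover one-hidden-layer networks from $d\,\mathrm{poly}(K)$ samples, up to logarithms. Oymak (2018) obtains local convergence at order $Kd$ for smooth activations, using fresh batches or a radius that shrinks with $d$. The order $Kd$ in Theorem 3 is therefore expected. Our main contribution concerns the regime below it.

**Random features.** Bai and Zhou (2008) derive spectral laws from concentration of quadratic forms. Montanari and Saeed (2022) and Benigni and Paquette (2025) study fixed tangent features of networks. We use Lindeberg replacement in the same spirit, together with the leave-one-out method of Ma et al. (2020).

Section 2 sets up the algorithm, Section 3 states the results, and Section 4 evaluates the formula. The Appendix contains the proofs.

## 2 Setting Up Self-Training: Notation, Model, and Algorithm

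**Model and assumptions.** Let $\phi(z)=\max\{z,0\}$, with $\phi'(0)=0$, and
$$g(W;x)=\frac1K\sum_{j=1}^K\phi(w_j^Tx).$$
The true weights $W^*\in\mathbb R^{d\times K}$ have rank $K$, smallest singular value $\sigma_K$, and condition number at most $\kappa$. We observe $N$ inputs $x_n\sim\mathcal N(0,\delta^2\mathbf I)$ with labels $y_n=g(W^*;x_n)$, and $M$ unlabeled inputs $\tilde x_m\sim\mathcal N(0,\tilde\delta^2\mathbf I)$. All inputs are independent. The generalization error is
$$I(W)=\mathbb E_{x\sim\mathcal N(0,\delta^2\mathbf I)}\big(g(W;x)-g(W^*;x)\big)^2 .$$

**Iterative self-training.** For nonnegative weights with $\lambda+\tilde\lambda=1$, each round uses the risk
$$\hat f(W)=\frac{\lambda}{2N}\sum_{n}\big(y_n-g(W;x_n)\big)^2+\frac{\tilde\lambda}{2M}\sum_m\big(\tilde y_m-g(W;\tilde x_m)\big)^2. \tag{1}$$

> **Table 1: The algorithm**
>
> (S1) Take an initial model $W^{(0)}$ and set $\ell=0$.
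>
> (S2) Set $\tilde y_m=g(W^{(\ell)};\tilde x_m)$.
>
> (S3) From $W^{(\ell)}$, take $T$ gradient steps on (1) of size $\eta K^2/(\lambda\delta^2+\tilde\lambda\tilde\delta^2)$. Call the result $W^{(\ell+1)}$.
>
> (S4) Increase $\ell$ and return to (S2).

Zhang et al. (2022) use mini-batches and momentum in (S3). We use plain gradient descent on the same data throughout.

**Notation.** Put $p=Kd$ and $\hat\lambda=\lambda\delta^2/(\lambda\delta^2+\tilde\lambda\tilde\delta^2)$. We identify $d\times K$ matrices with vectors in $\mathbb R^p$. For standard Gaussian $x$, define
$$\psi_W(x)=\big(\phi'(w_j^Tx)\,x\big)_{j\le K},\qquad \psi=\psi_{W^*},\qquad \Sigma=\mathbb E\,\psi\psi^T,\qquad \|U\|_\Sigma^2=U^T\Sigma U .$$
Lemma 1 shows that $c\|U\|_F\le\|U\|_\Sigma\le\sqrt K\|U\|_F$. The initial region of Zhang et al. (2022) is $\|W^{(0)}-W^*\|_F=O(\sigma_K/K)$. It thus lies in a $\Sigma$-ball of radius $O(\sigma_K/\sqrt K)$.

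## 3 Theoretical results

**The difficulty below $Kd$ labels.** When $N<Kd$, the Jacobian of the labeled data has a kernel, so the usual argument from local strong convexity is unavailable. The result of training depends on the path taken. Along that path the ReLU gradient is discontinuous, and the curvature ranges from order $1$ to order $K$.

### 3.1 Informal summary of the findings

The following statements describe many rounds of self-training on a wide network.

**1. Each label removes a $1/(Kd)$ fraction of the error** when unlabeled data are plentiful. No method does better in the worst case.

**2. Unlabeled data have a sharp break-even point.** For $N<Kd$, self-training improves on its initial model exactly when $M>2(Kd-N)$. The error ratio diverges as $N+M$ decreases to $Kd$.

**3. The weight $\hat\lambda$ affects the speed but not the final error.**

### 3.2 Formal theory with few labels

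*Takeaway of Theorem 1:* the learning curve is deterministic. It does not depend on $W^*$ or on the direction of the initial error.

**Assumption 1.** We take a sequence of problems with $K\to\infty$, arbitrary $d\ge K$, and fixed $\kappa$ and $\hat\lambda$, such that:

- $N/p\to\alpha$ and $M/p\to\beta$, with $\alpha,\beta\in(0,\infty)$;
- $W^{(0)}\ne W^*$ is deterministic, and $r_0:=\|W^{(0)}-W^*\|_\Sigma=o(\sigma_K)$;
- $\eta\le 1/(2K)$ and $\eta T\to\tau\in(0,\infty)$.

For $\gamma=\alpha+\beta>1$, let $x_\pm=(\sqrt{\alpha(\gamma-1)}\pm\sqrt\beta)^2/\gamma^2$. The Wachter law is
$$\nu=(1-\alpha)_+\delta_0+(1-\beta)_+\delta_1+\frac{\gamma\sqrt{(x_+-x)(x-x_-)}}{2\pi x(1-x)}\mathbf 1_{[x_-,x_+]}\,dx .$$
Define
$$\mathsf f(x)=\frac{(1-\hat\lambda)\alpha(1-x)}{(1-\hat\lambda)\alpha(1-x)+\hat\lambda\beta x},\qquad m_\ell=\int \mathsf f^{\,\ell}\,d\nu,\qquad \mathcal R_\ell=\frac{\gamma\, m_{2\ell}-m_\ell^2}{\gamma-1}.$$

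**Theorem 1.** *Let Assumption 1 hold with $\alpha+\beta>1$ and $0<\hat\lambda<1$. For every fixed $\ell\ge1$,*
$$\left|\frac{I(W^{(\ell)})}{I(W^{(0)})}-\mathcal R_\ell\right|\le C_\ell\,e^{-c\tau}+o_{\mathbb P}(1), \tag{2}$$
*where $c>0$ and $C_\ell$ do not depend on $\tau$. Moreover,*
$$\lim_{\ell\to\infty}\mathcal R_\ell=\mathcal R_\infty:=(1-\alpha)_+\Big(1+\frac{\alpha}{\alpha+\beta-1}\Big). \tag{3}$$
*If $\alpha\neq1$, then $\mathsf f(x_-)<1$ and $|\mathcal R_\ell-\mathcal R_\infty|\le C\,\mathsf f(x_-)^\ell$.*

**The order of limits.** The width grows first, then the inner training time $\tau$, then the number of rounds. Theorem 1 makes no claim about unlimited training at a fixed width.

**The initial model.** By conditioning, $W^{(0)}$ may be random and independent of the data. Some such condition is necessary, because a model that already fits all the labels is a fixed point of Table 1.

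### 3.3 Formal theory of optimality

*Takeaway of Theorem 2:* the value $(1-\alpha)_+$, which (3) approaches as $\beta\to\infty$, cannot be improved. Gradient descent without unlabeled data does not attain it.

**Theorem 2.** *(a) Fix $d\ge K$, $N$, $M$, $r>0$ and a matrix $W^{(0)}$ of rank $K$. Every predictor $\hat g$ computed from $W^{(0)}$ and the two samples, possibly at random, satisfies*
$$\sup_{W^*}\ \mathbb E\min\Big\{\frac{I(\hat g)}{I(W^{(0)})},\,4\Big\}\ \ge\ 1-\frac N{Kd}.$$
*The supremum is over $W^*$ with $\|W^*-W^{(0)}\|_F\le r$ and $I(W^{(0)})>0$.*

*(b) For all $\alpha,\epsilon\in(0,1)$, there is a sequence $(W^*,W^{(0)})$ as in Assumption 1 with the following property. For every fixed $\tau$, the iterates $W_t$ of supervised gradient descent ($\hat\lambda=1$) satisfy*
$$\mathbb P\Big(\min_{t\le T}I(W_t)\ge(1-\epsilon)I(W^{(0)})\Big)\to1 .$$

Theorem 1 applies to the instances in (b). With $\alpha$ near one and $\beta\ge1$, self-training removes almost all of their error.

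### 3.4 Formal theory of exact recovery

*Takeaway of Theorem 3:* a constant number of samples per weight suffices for zero error, at every width and with no upper limit on training time.

**Theorem 3.** *There are constants $c_1,c_2,C_1,C_2>0$, depending only on $\kappa$, for which the following holds. Let $D=Kd$ and $\hat\lambda\in(0,1]$, and suppose*
$$N\ge C_1D,\qquad M\ge C_1(1-\hat\lambda)D,\qquad 0<r\le c_1,\qquad \eta\le 1/K,\qquad \eta T\ge C_1 .$$
*Put $\epsilon_n=\sqrt r+\sqrt{D/n}+D/n$. With probability at least $1-C_2e^{-c_2\sqrt{Kd}}$, every $W^{(0)}$ with $\|W^{(0)}-W^*\|_\Sigma\le r\sigma_K$ satisfies, for all $\ell$,*
$$\|W^{(\ell)}-W^*\|_\Sigma\le\varrho^\ell\,\|W^{(0)}-W^*\|_\Sigma,$$
*where*
$$\varrho=(1-\hat\lambda)\big(1+C_2\hat\lambda(\epsilon_N+\epsilon_M)\big)+2\hat\lambda e^{-c_2\eta T}\le1-\hat\lambda/2 .$$
*For any $q\ge2$, the same holds with $D=K^2d\log q$ and probability at least $1-q^{-d}$.*

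Here $W^{(0)}$ may depend on the data. The comparison below ignores constants that depend on $\kappa$ or on the input scales.

| | Zhang et al. (2022), Thm. 1 | Theorem 3 | Theorem 1 |
|---|---|---|---|
| Labels | $K^3d\log q$ | $Kd$, or $K^2d\log q$ at equal confidence | $\alpha Kd$, any $\alpha>0$ |
| Sufficient Frobenius radius | $\sigma_K/K$ | $\sigma_K/\sqrt K$ | $o(\sigma_K/\sqrt K)$ |
| Weight $\hat\lambda$ | restricted interval | $(0,1]$ | $(0,1)$ |
| Conclusion | constant-factor gain | zero error | exact error |

At equal confidence, the condition on $M$ in Theorem 3 is weaker than theirs whenever $1-\hat\lambda\ge1/K$.

### 3.5 The main idea of the proofs

We first show that the network follows its linearization at $W^*$. The two Jacobians need not be close in operator norm. However, their difference is small as a map into $\ell_1$, and a leave-one-out argument shows that the linear residuals are spread over the samples. Hölder's inequality combines these facts. The errors do not grow with $K$ because the spectrum of $\Sigma$ has only three clusters.

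In the linear model, an exactly solved round is a proximal step in the metric of the unlabeled data. After whitening, we replace the features by Gaussian vectors. A round then becomes a function of a Jacobi matrix, conjugated by the square root of an independent Wishart matrix. This gives $\mathcal R_\ell$.

## 4 Numerical values

The table evaluates (3). We report no simulations.

| $\mathcal R_\infty$ | $\beta=1$ | $\beta=2$ | $\beta=10$ | Lower bound |
|---|---|---|---|---|
| $\alpha=0.25$ | 1.500 | 0.900 | 0.770 | 0.750 |
| $\alpha=0.5$ | 1.000 | 0.667 | 0.526 | 0.500 |
| $\alpha=0.9$ | 0.200 | 0.147 | 0.109 | 0.100 |

## 5 Conclusion

Unlabeled data supply the metric in which the labels are fitted. With enough of them, self-training extracts the largest worst-case gain the labels allow. Below $Kd$ labels, the exact curve remains open at fixed width, for unlimited training time, and with label noise.

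## References

- Adamczak, Litvak, Pajor, Tomczak-Jaegermann (2011). Sharp bounds on the rate of convergence of the empirical covariance matrix. arXiv:1012.0294.
- Amari et al. (2021). When does preconditioning help or hurt generalization? ICLR.
- Bai, Zhou (2008). Large sample covariance matrices without independence structures in columns. Statistica Sinica.
- Benigni, Paquette (2025). Eigenvalue distribution of the neural tangent kernel in the quadratic scaling. arXiv:2508.20036.
- Lee (2013). Pseudo-label. ICML workshop.
- Ma, Wang, Chi, Chen (2020). Implicit regularization in nonconvex statistical estimation. Found. Comput. Math.
- Montanari, Saeed (2022). Universality of empirical risk minimization. arXiv:2202.08832.
- Oliveira (2016). The lower tail of random quadratic forms. arXiv:1312.2903.
- Oymak (2018). Learning compact neural networks with regularization. arXiv:1802.01223.
- Oymak, Gulcu (2020). Statistical and algorithmic insights for semi-supervised learning with self-training. arXiv:2006.11006.
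- Pisier (1986). Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206.
- Raghunathan, Xie, Yang, Duchi, Liang (2020). Understanding and mitigating the tradeoff between robustness and accuracy. arXiv:2002.10716.
- Rudelson, Vershynin (2013). Hanson–Wright inequality and sub-gaussian concentration. Electron. Commun. Probab.
- Takahashi (2022). The role of pseudo-labels in self-training linear classifiers on high-dimensional Gaussian mixture data. arXiv:2205.07739.
- Wachter (1980). The limiting empirical measure of multiple discriminant ratios. Ann. Statist.
- Wei, Shen, Chen, Ma (2021). Theoretical analysis of self-training with deep networks on unlabeled data. ICLR.
- Wu, Yang, Sun (2026). Why self-training helps and hurts. arXiv:2602.14029.
- Yang, Zhang, Wu, Ré, Su (2020). Precise high-dimensional asymptotics for quantifying heterogeneous transfers. arXiv:2010.11750.
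- S. Zhang, Wang, Liu, Chen, Xiong (2022). How does unlabeled data improve generalization in self-training? A one-hidden-layer theoretical analysis. ICLR.
- X. Zhang, Yu, Wang, Gu (2019). Learning one-hidden-layer ReLU networks via gradient descent. arXiv:1806.07808.
- Zhong, Song, Jain, Bartlett, Dhillon (2017). Recovery guarantees for one-hidden-layer neural networks. arXiv:1706.03175.

# Appendix

## A Overview and notation

Appendix B states the tools. Appendices C, D and E prove Theorems 3, 1 and 2, and Appendix F proves the preliminary lemmas.

By homogeneity we take $\sigma_K=1$ and rescale all inputs to be standard Gaussian. Write $h_W=Kg(W;\cdot)$, $a=\hat\lambda$ and $b=1-a$. Then (S3) is gradient descent with step $\eta$ on
$$F(W)=\frac a{2N}\sum_n(h_W-h_{W^*})(x_n)^2+\frac b{2M}\sum_m(h_W-h_{W^{(\ell)}})(\tilde x_m)^2 .$$
Constants $c,C$ depend only on $\kappa$. Under Assumption 1 they may also depend on $\alpha,\beta,\hat\lambda$.

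Put $\bar w_j=w_j^*/\|w_j^*\|$, $z_j=\bar w_j^Tx$ and $\xi=\Sigma^{-1/2}\psi$. The matrix $V=[\bar w_1,\dots,\bar w_K]$ has singular values in $[1/\kappa,\kappa]$. Define
$$\rho(\Delta;x)=h_{W^*+\Delta}(x)-h_{W^*}(x)-\langle\psi(x),\Delta\rangle,\qquad \Gamma(\Delta,U;x)=\sum_j\mathbf 1\{|z_j|\le|\Delta_j^Tx|\}\,|u_j^Tx| .$$
Neuron $j$ can change its activation only if $|z_j|\le|\Delta_j^Tx|$. Hence
$$|\langle\psi_{W^*+\Delta}-\psi,U\rangle|\le\Gamma(\Delta,U;\cdot),\qquad h_W-h_{W'}=\int_0^1\langle\psi_{W'+s(W-W')},W-W'\rangle\,ds. \tag{4}$$
As a function of $\Delta$, the remainder $\rho$ is convex and $\sqrt K\|x\|$-Lipschitz, and $0\le\rho(\Delta;x)\le\Gamma(\Delta,\Delta;x)$.

## B Preliminary lemmas

**Lemma 1 (features).**

*(a) $c\mathbf I\preceq\Sigma\preceq K\mathbf I$. The largest $d$ eigenvalues are at least $K/4$, and all but the largest $d+1$ are at most $C$.*

*(b) $\|\langle\xi,v\rangle\|_{L^k}\le Ck\|v\|$ for all $v$ and all $k\ge2$.*

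*(c) $\mathbb E|\xi^TQ\xi-\operatorname{tr}Q|\le CK^{-1/6}p\|Q\|$ for every deterministic matrix $Q$.*

**Lemma 2 (activation changes).** *Let $0<r\le c$ and $q\ge2$. With probability at least $1-q^{-d}$, for all $\|\Delta\|_F\le r$ and all $U$,*
$$\frac1n\sum_{i=1}^n\Gamma(\Delta,U;x_i)^2\le C\Big(r+\frac{Kd\log q}n\Big)\|U\|_F^2,$$
$$\frac1n\sum_{i=1}^n\Gamma(\Delta,U;x_i)\le C\Big(r+\frac{\sqrt Kd\log q}n\Big)\|U\|_F .$$
*Also $\mathbb E\rho(\Delta;x)^2\le C\|\Delta\|_F^3$ whenever $\|\Delta\|_F\le c$.*

The last bound gives
$$K\sqrt{I(W^*+\Delta)}/\delta=\|\Delta\|_\Sigma+O(\|\Delta\|_F^{3/2}). \tag{5}$$

Lemma 1(a) has the following consequence. If $c\Sigma\preceq S\preceq C\Sigma$ and $\eta\|S\|\le2$, then
$$\sum_{t\ge0}\eta\max_{s\in\operatorname{spec}S}s\,e^{-\eta st/2}\le C. \tag{6}$$
Indeed, by the min-max principle, $\operatorname{spec}S$ is covered by three intervals $[s_0,Cs_0]$ with $s_0\le\|S\|$. Each contributes at most $C\eta s_0(1+2/(\eta s_0))\le C$.

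We use two published covariance bounds. In both, $X_1,\dots,X_n\in\mathbb R^k$ are i.i.d. with $\mathbb EXX^T=\mathbf I$, and $\hat\Sigma=n^{-1}\sum_iX_iX_i^T$.

**Fact A** (Adamczak et al., 2011, Theorem 1). *Let $n\ge k$. Suppose all unit marginals have $\psi_1$-norm at most $C_0$, and $\mathbb P(\max_i\|X_i\|>C_0\sqrt k\,(n/k)^{1/4})\le e^{-\sqrt k}$. Then $\|\hat\Sigma-\mathbf I\|\le C(C_0)\sqrt{k/n}$ with probability at least $1-2e^{-c\sqrt k}$.*

**Fact B** (Oliveira, 2016, Theorem 3.1 of the arXiv version). *Suppose $\mathbb E\langle X,v\rangle^4\le \mathsf h^2$ for all unit $v$, with $\mathsf h>1$. Then $\hat\Sigma\succeq(1-7\mathsf h\sqrt{(k+2t)/n})\mathbf I$ with probability at least $1-2e^{-t}$.*

Fact A applies to $\xi$ by Lemma 1(b), the bound $\|\xi\|^2\le CK\|x\|^2$, Gaussian tails, and $\sqrt p\le d$. If $n<p$, add samples until there are $p$. For every $n$ we obtain
$$\Big\|\frac1n\sum_i\xi_i\xi_i^T-\mathbf I\Big\|\le C\Big(\sqrt{\frac pn}+\frac pn\Big)\quad\text{with probability at least }1-2e^{-c\sqrt p}. \tag{7}$$

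## C Proof of Theorem 3

For a sample of size $n$, let $J_W$ have rows $n^{-1/2}\psi_W(x_i)^T$, and let $J=J_{W^*}$. We first note that
$$\|\Sigma^{-1/2}J^TJ\Sigma^{-1/2}-\mathbf I\|\le C\big(\sqrt{D/n}+D/n\big).$$
For $D=Kd$, this is (7).

For $D=K^2d\log q$, consider the $K^2$ blocks of $J^TJ$. Each is a sample second-moment matrix of subgaussian vectors in $\mathbb R^d$. By Bernstein's inequality and a net, all blocks are within $C(\sqrt{d\log q/n}+d\log q/n)$ of their means, with probability at least $1-q^{-d}/4$. The full deviation is at most $K$ times this, and $\Sigma\succeq c\mathbf I$.

Apply Lemma 2 with radius $Cr$, and with confidence parameter $4$ in the first case and $4q$ in the second. It gives $\|J_W-J\|\le C\sqrt{r+D/n}$ whenever $\|W-W^*\|_\Sigma\le3r$. For $W,W'$ in this ball, (4) gives
$$\mathcal G(W,W'):=\frac1n\sum_i(h_W-h_{W'})(x_i)\,\psi_W(x_i)=J_W^T\bar J(W-W'),$$
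where $\bar J$ is the average of the Jacobians along the segment. Expanding both factors around $J$ yields
$$\big\|\Sigma^{-1/2}\big(\mathcal G(W,W')-\Sigma(W-W')\big)\big\|\le C\epsilon_n\|W-W'\|_\Sigma. \tag{8}$$
Assume from now on that (8) holds for both samples.

Fix a round in which $\Delta=W^{(\ell)}-W^*$ has $\|\Delta\|_\Sigma\le r$. For the inner iterates $W_t$, put $u_t=W_t-aW^*-bW^{(\ell)}$. Then
$$u_0=a\Delta,\qquad W_t-W^*=u_t+b\Delta,\qquad W_t-W^{(\ell)}=u_t-a\Delta .$$
Let $\epsilon=\epsilon_N+\epsilon_M$. While $W_t$ stays in the ball, (8) gives $\nabla F(W_t)=\Sigma u_t+\Sigma^{1/2}e_t$ with
$$\|e_t\|\le C(a\epsilon_N+b\epsilon_M)\|u_t\|_\Sigma+Cab\epsilon\|\Delta\|_\Sigma .$$
The hypotheses make $\epsilon_N$ and $b\epsilon_M$ as small as we wish.

Choose $c_2$ with $2c_2\mathbf I\preceq\Sigma$, and put $k_t=\eta\|\Sigma(\mathbf I-\eta\Sigma)^t\|$. Unrolling the iteration gives
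$$\|u_t\|_\Sigma\le ae^{-c_2\eta t}\|\Delta\|_\Sigma+\sum_{s<t}k_{t-1-s}\|e_s\| .$$
By (6), $\sum_tk_te^{c_2\eta(t+1)}\le C$. We may therefore assume that this sum, multiplied by $C(a\epsilon_N+b\epsilon_M)$, is at most $1/2$. Induction on $t$ then gives
$$\|u_t\|_\Sigma\le a\big(2e^{-c_2\eta t}+C_2b\epsilon\big)\|\Delta\|_\Sigma .$$
We may also assume $C_2b\epsilon\le1/4$. This keeps $\|W_t-W^*\|_\Sigma\le3r$, as the induction requires.

At $t=T$, adding $b\|\Delta\|_\Sigma$ gives the factor $\varrho$. For large $C_1$, we have $\varrho\le b+a/4+a/4=1-a/2$. Induction on $\ell$ completes the proof. ∎

## D Proof of Theorem 1

### D.1 Linearization

Pool the $n=N+M$ inputs, with weights $\omega_i=a/N$ or $b/M$, so that $\omega_i\le C/n$. We use the following notation:

- $\mathcal J_W$ has rows $\sqrt{\omega_i}\,\psi_W(x_i)^T$;
- $\mathcal J=\mathcal J_{W^*}$ and $H=\mathcal J^T\mathcal J$;
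- $\Pi$ projects onto the unlabeled rows;
- $\boldsymbol\rho(\Delta)=(\sqrt{\omega_i}\,\rho(\Delta;x_i))_i$.

Number the gradient steps consecutively, and let $\underline t=T\lfloor t/T\rfloor$ be the start of the current round. The errors $\Delta_t=W_t-W^*$ obey
$$\Delta_{t+1}=\Delta_t-\eta\mathcal J_{W_t}^T\big[\mathcal J\Delta_t+\boldsymbol\rho(\Delta_t)-\Pi\big(\mathcal J\Delta_{\underline t}+\boldsymbol\rho(\Delta_{\underline t})\big)\big].$$
Define linear iterates by $\Theta_0=\Delta_0$ and
$$\Theta_{t+1}=\Theta_t-\eta\mathcal J^Te_t,\qquad e_t=\mathcal J\Theta_t-\Pi\mathcal J\Theta_{\underline t}.$$

**Proposition 1.** *Under Assumption 1, for any $\hat\lambda\in(0,1]$ and fixed $L$,*
$$\max_{t\le LT}\|\Delta_t-\Theta_t\|_\Sigma=o_{\mathbb P}(r_0).$$

*Proof.* Constants in this proof may also depend on $L$ and $\tau$.

**Step 1: a good event.** With probability tending to one,
$$\max_i\|x_i\|^2\le4d,\qquad \eta H\preceq\mathbf I,\qquad c\Sigma\preceq S:=H+\mathbf I\preceq C\Sigma, \tag{9}$$
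and (9) still holds after deleting any one row of $\mathcal J$.

The first bound holds because $n\le Cd^2$. The second follows from $\|H\|\le K\|\sum_i\omega_ix_ix_i^T\|$, since the last norm tends to one. The upper bound on $S$ follows from (7).

For the lower bound, let $E$ be the span of the top $d+1$ eigenvectors of $\Sigma$. Since $\dim E=o(N)$, Fact B gives $\|\mathcal Ju\|\ge c\|u\|_\Sigma$ on $E$. The failure probability is at most $2e^{-cN}$, which allows a union bound over the deleted row. For $u=u_1+u_2\in E\oplus E^\perp$, Lemma 1(a) then gives
$$\|u\|_\Sigma\le C\|\mathcal Ju_1\|+\|u_2\|_\Sigma\le C\|\mathcal Ju\|+C\|u_2\|_\Sigma\le C\|\mathcal Ju\|+C\|u\|_F .$$
We work on this event from now on.

**Step 2: stability.** Suppose $u_0=0$ and, for $t<t_1\le LT$,
$$\begin{gathered}u_{t+1}=u_t-\eta(Hu_t+\mathcal J^Tf_t+g_t),\\ \|f_t\|\le C(\|u_t\|_F+\|u_{\underline t}\|_\Sigma+\varepsilon),\qquad \|g_t\|\le C(\|u_t\|_\Sigma+\|u_{\underline t}\|_\Sigma+\varepsilon).\end{gathered} \tag{10}$$
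We claim that $\max_{t\le t_1}\|u_t\|_\Sigma\le C\varepsilon$.

Consider one round, with time reset to zero, and put $\varepsilon'=\varepsilon+\|u_0\|_\Sigma$. For $\Omega\ge1$, define
$$k_\theta=\sum_{t\ge0}\eta e^{-\Omega\eta t}\|S^\theta(\mathbf I-\eta H)^t\|,\qquad \varsigma=(\eta+1/\Omega)^{1/2}.$$
Then $k_1\le C$ by (6), and $k_0\le\varsigma^2$. Cauchy–Schwarz gives $k_{1/2}\le C\varsigma$.

Let $X$ and $Y$ be the maxima over the round, up to time $t_1$, of $e^{-\Omega\eta t}\|u_t\|_F$ and $e^{-\Omega\eta t}\|u_t\|_\Sigma$. Note that $X\le CY$. Unrolling (10) and using $\mathcal J^T\mathcal J\preceq S$ gives
$$X\le C\varepsilon'+C(k_{1/2}+k_0)Y,\qquad Y\le C\varepsilon'+Ck_1X+Ck_{1/2}Y .$$
Thus $Y\le C\varepsilon'+C\varsigma Y$. Since $\eta\to0$, a large constant $\Omega$ gives $Y\le C\varepsilon'$. As $\eta T$ is bounded, induction over the rounds proves the claim.

**Step 3: the linear path is short.** Within a round,
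$$\Theta_{t+1}-\Theta_t=-\eta(\mathbf I-\eta H)^{t-\underline t}\mathcal J^Te_{\underline t},\qquad \|e_{\underline t}\|\le C\|\Theta_{\underline t}\|_\Sigma .$$
The bound on $k_1$ and induction over the rounds give
$$\|\Theta_0\|_\Sigma+\sum_{t<LT}\|\Theta_{t+1}-\Theta_t\|_\Sigma\le\Lambda:=Cr_0. \tag{11}$$

Choose $r=Cr_0$ so that the Frobenius ball of radius $r$ contains the $\Sigma$-ball of radius $2\Lambda$. Apply Lemma 2 with this radius and $q=2$. On the Frobenius ball, (4) then gives
$$\|\mathcal J_{W^*+\Delta}-\mathcal J\|\le C,\qquad \|\boldsymbol\rho(\Delta)-\boldsymbol\rho(\Delta')\|\le C\|\Delta-\Delta'\|_F. \tag{12}$$

**Step 4: leaving one sample out.** Let $\Theta^{(i)}_t$ be the linear iterates with row $i$ deleted. Replace this path by zero if it violates (11). The replacement does not occur on the good event, and the resulting path is independent of $x_i$. Put
$$Z_i=r_0^{-1}\max_t|\langle\psi(x_i),\Theta_t^{(i)}\rangle|,\qquad V_i=\max_t\rho(\Theta^{(i)}_t;x_i).$$

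To bound these maxima, let $\delta_s$ be the nonzero increments of the path, including its starting point. For convex $\varphi\ge0$ with $\varphi(0)=0$, (11) and Jensen's inequality give
$$\max_t\varphi(\Theta_t^{(i)})\le\sum_s\frac{\|\delta_s\|_\Sigma}{\Lambda}\,\varphi\Big(\frac{\Lambda\delta_s}{\|\delta_s\|_\Sigma}\Big).$$
Take $\varphi=\langle\psi(x_i),\cdot\rangle^4$ and $\varphi=\rho(\cdot\,;x_i)^2$. Lemmas 1(b) and 2 yield
$$\mathbb EZ_i^4\le C,\qquad \mathbb EV_i^2\le Cr_0^3 .$$

The difference $u_t=\Theta_t-\Theta_t^{(i)}$ satisfies (10) with $g_t=0$ and $\varepsilon=r_0Z_i/\sqrt p$. Indeed, $f_t$ equals $-\Pi\mathcal Ju_{\underline t}$ plus a vector supported on row $i$, of size at most $2\sqrt{\omega_i}\,r_0Z_i$. Step 2 gives $\|u_t\|_\Sigma\le Cr_0Z_i/\sqrt p$.

Both $\|\xi(x_i)\|$ and $\sqrt K\|x_i\|$ are at most $C\sqrt p$. Hence, for all $t$ and $i$,
$$|\langle\psi(x_i),\Theta_t\rangle|\le Cr_0Z_i,\qquad \rho(\Theta_t;x_i)\le V_i+Cr_0Z_i. \tag{13}$$

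**Step 5: the linearization errors are small.** Write $\Gamma_i=\Gamma(\Delta,U;x_i)$. Hölder's inequality and both bounds of Lemma 2 give, uniformly over $\|\Delta\|_F\le r$ and $U$,
$$\frac1n\sum_iZ_i\Gamma_i\le\Big(\frac1n\sum_iZ_i^4\Big)^{1/4}\Big(\frac1n\sum_i\Gamma_i\Big)^{1/2}\Big(\frac1n\sum_i\Gamma_i^2\Big)^{1/4}=O_{\mathbb P}\big((r+K^{-1/2})^{1/2}\big)\|U\|_F .$$
Together with (4) and the first part of (13), this shows
$$\max_t\sup_{\|W-W^*\|_F\le r}\|(\mathcal J_W-\mathcal J)^Te_t\|=o_{\mathbb P}(r_0).$$
The second part of (13) implies
$$\rho(\Theta_t;x_i)^2\le V_i^2+Cr_0Z_i\,\Gamma(\Theta_t,\Theta_t;x_i).$$
Averaging over $i$ gives $\max_t\|\boldsymbol\rho(\Theta_t)\|=o_{\mathbb P}(r_0)$. Let $\varepsilon=o_{\mathbb P}(r_0)$ be the sum of these two maxima.

**Step 6: comparison.** Now let $u_t=\Delta_t-\Theta_t$. It obeys the recursion in (10) with
$$f_t=\boldsymbol\rho(\Delta_t)-\Pi\big(\mathcal Ju_{\underline t}+\boldsymbol\rho(\Delta_{\underline t})\big),\qquad g_t=(\mathcal J_{W_t}-\mathcal J)^T(e_t+\mathcal Ju_t+f_t).$$
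Suppose $\|u_s\|_\Sigma\le\Lambda$ for all $s\le t$. Then the iterates up to time $t$ lie in the ball of radius $r$, and (12) and Step 5 give the bounds in (10). Step 2 yields $\|u_{t+1}\|_\Sigma\le C\varepsilon$. With probability tending to one, $C\varepsilon\le\Lambda$, so the induction continues up to time $LT$. ∎

### D.2 Replacing the features by Gaussian vectors

Let
$$A=\frac1p\sum_{n\le N}\xi(x_n)\xi(x_n)^T,\qquad B=\frac1p\sum_{m\le M}\xi(\tilde x_m)\xi(\tilde x_m)^T .$$
Define $A',B'$ in the same way from independent standard Gaussian vectors in $\mathbb R^p$.

**Lemma 3.** *Fix a noncommutative polynomial $\mathsf p$. Uniformly over deterministic $v,Q$ with $\|v\|=1$ and $\|Q\|\le C$,*
$$\mathbb E\big|v^T\mathsf p(A,B,Q)v-v^T\mathsf p(A',B',Q)v\big|\to0 .$$

*Proof.* It suffices to treat a monomial. Every fixed moment of $\|A\|$ and $\|B\|$ is bounded: use (7), and bound the norm by the trace on the exceptional event. The same holds for $A',B'$, and hence for any mixture of the two kinds of samples.

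Adding one sample $\xi$ changes $v^T\mathsf pv$ by a bounded number of terms
$$\frac1p\,(v^TQ_0\xi)\Big(\prod_{s=1}^{k-1}\frac{\xi^TQ_s\xi}{p}\Big)(\xi^TQ_kv),$$
where the $Q_s$ are products of $Q$ and the matrices without that sample. Each term has $L^2$ norm $O(1/p)$ by Lemma 1(b). The Efron–Stein inequality therefore bounds the variance of $v^T\mathsf pv$ by $O(1/p)$.

By Lemma 1(c) and the moment bounds, $(\xi^TQ_s\xi-\operatorname{tr}Q_s)/p\to0$ in every fixed $L^j$. The expectation of the displayed term is thus
$$\frac1p\,\mathbb E\Big[v^TQ_0Q_kv\prod_{s=1}^{k-1}\frac{\operatorname{tr}Q_s}{p}\Big]+o(1/p).$$
A Gaussian sample gives the same expression. Replacing the $O(p)$ samples one at a time changes the mean by $o(1)$. ∎

**Lemma 4.** *If $\gamma>1$, then $A+B\succeq c\mathbf I$ with probability tending to one.*

*Proof.* Split the pooled sample to write $A+B=G_1+G_2$, where $G_1$ uses about $\gamma_1p$ samples and $\gamma_1=(\gamma+1)/2$. Averaging Lemma 3 over an orthonormal basis shows that the spectral moments of $G_1$ converge to those of the Marchenko–Pastur law. That law is supported above $(\sqrt{\gamma_1}-1)^2>0$.

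Let $E$ be the eigenspace of $G_1$ for eigenvalues below half this value. Then $\dim E=o_{\mathbb P}(p)$, and $E$ is independent of $G_2$. Fact B gives $u^TG_2u\ge c\|u\|^2$ on $E$, and (7) gives $\|G_2\|\le C$. For $u=u_1+u_2\in E\oplus E^\perp$, we conclude that
$$\|u_2\|\le C\|G_1^{1/2}u\|,\qquad \|u_1\|\le C\|G_2^{1/2}u\|+C\|u_2\|. \qquad ∎$$

### D.3 Computing the curve

By Lemma 4 and (7), $c\Sigma\preceq H\preceq C\Sigma$ with probability tending to one. Let $\Phi=H^{-1}\mathcal J^T\Pi\mathcal J$. One round of the linear iteration is the map
$$\Phi+(\mathbf I-\eta H)^T(\mathbf I-\Phi),$$
where the exponent $T$ denotes a power. In the norm defined by $H$, both $\Phi$ and $\mathbf I-\Phi$ are contractions, and $(\mathbf I-\eta H)^T$ has norm at most $e^{-c\eta T}$. Therefore
$$\|\Theta_{\ell T}-\Phi^\ell\Theta_0\|_\Sigma\le C2^\ell e^{-c\eta T}r_0,$$
with constants independent of $\tau$.

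Put $v=\Sigma^{1/2}\Theta_0/r_0$ and $\chi=aM/(bN)$. By Proposition 1 and (5), the bound (2) follows once we show
$$\big\|\big((\chi A+B)^{-1}B\big)^\ell v\big\|^2\to\mathcal R_\ell\quad\text{in probability}. \tag{14}$$
With probability tending to one, the spectrum of $\chi A+B$ lies in a fixed interval $[c,C]$ and $\|B\|\le C$. The same holds in the Gaussian model. Approximating $1/x$ uniformly by polynomials and applying Lemma 3 reduces (14) to that model.

We use an elementary observation. Let $w$ be a unit vector. Suppose the law of $y$ is invariant under orthogonal maps fixing $w$, and that $w^Ty\to m$ and $\|y\|^2\to m'$ in probability. The component of $y$ orthogonal to $w$ then has a uniform direction. So for deterministic bounded $Q$,
$$y^TQy=m^2\,w^TQw+(m'-m^2)\operatorname{tr}Q/p+o_{\mathbb P}(1). \tag{15}$$

Let $G=A'+B'$ and $P=G^{-1/2}A'G^{-1/2}$. The polar decomposition of the Gaussian sample matrix shows that $P$ is orthogonally invariant and independent of $G$. The spectral distribution of $P$ converges to $\nu$ (Wachter, 1980). The Wishart matrix $G$ satisfies
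$$v^TGv\to\gamma,\qquad \|G^{-1}\|=O_{\mathbb P}(1),\qquad \operatorname{tr}G^{-1}/p\to1/(\gamma-1).$$

Let $\mathsf f_\chi(x)=(1-x)/(1-x+\chi x)$, which converges uniformly to $\mathsf f$ on $[0,1]$. Then
$$\big((\chi A'+B')^{-1}B'\big)^\ell=G^{-1/2}\,\mathsf f_\chi(P)^\ell\,G^{1/2}.$$
Condition on $G$, and take $w=G^{1/2}v/\|G^{1/2}v\|$ and $y=\mathsf f_\chi(P)^\ell w$. Invariance of $P$ gives $w^Ty\to m_\ell$ and $\|y\|^2\to m_{2\ell}$.

The left side of (14) equals $(v^TGv)\,y^TG^{-1}y$, and $w^TG^{-1}w=1/(v^TGv)$. By (15), it converges to
$$m_\ell^2+\frac{\gamma}{\gamma-1}(m_{2\ell}-m_\ell^2)=\mathcal R_\ell .$$
This proves (2).

Finally, $\mathsf f$ decreases strictly from $\mathsf f(0)=1$ to $\mathsf f(1)=0$. Hence $m_\ell\to(1-\alpha)_+$ and $0\le m_\ell-(1-\alpha)_+\le\mathsf f(x_-)^\ell$. Also $x_-=0$ only when $\alpha=1$. Substituting into $\mathcal R_\ell$ gives (3) and the rate. ∎

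## E Proof of Theorem 2

**Part (a).** Define $\Sigma$ and $\xi$ at $W^{(0)}$ instead of $W^*$. Draw $W^*=W^{(0)}+\varepsilon\Sigma^{-1/2}\vartheta$, with $\vartheta$ uniform on the unit sphere of $\mathbb R^p$. By Lemma 2, $h_{W^*}-h_{W^{(0)}}$ is within $O(\varepsilon^{3/2})$ of $\varepsilon\langle\xi,\vartheta\rangle$ in $L^2$.

Let $\varepsilon\langle\xi,\hat\vartheta\rangle$ be the $L^2$ projection of $K\hat g-h_{W^{(0)}}$ onto the span of the coordinates of $\xi$. (If $\hat g\notin L^2$, its error is infinite and we set $\hat\vartheta=0$.) Let $\bar\vartheta$ be the point of the unit ball nearest to $\hat\vartheta$. Then
$$\min\{I(\hat g)/I(W^{(0)}),4\}\ge\|\bar\vartheta-\vartheta\|^2-O(\sqrt\varepsilon).$$

Consider the event that no value of $\vartheta$ changes any activation on the labeled inputs. It depends only on those inputs, and its probability tends to one as $\varepsilon\to0$. On this event, the labels depend on $\vartheta$ only through $P\vartheta$, where $P$ projects onto the span of $\xi(x_1),\dots,\xi(x_N)$.

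Given the inputs and $P\vartheta$, the vector $(\mathbf I-P)\vartheta$ is symmetric. So for inputs in this event, the expectation of $\|\bar\vartheta-\vartheta\|^2$ is at least
$$\mathbb E_\vartheta\|(\mathbf I-P)\vartheta\|^2\ge1-N/p .$$
The supremum over $W^*$ dominates the average. Letting $\varepsilon\to0$ proves (a).

**Part (b).** Let $d>K$. Choose unit vectors $w_1^*,w_2^*$ at a fixed small angle $\theta$. Choose the other columns orthonormal and orthogonal to these two. Then $\kappa$ depends only on $\theta$.

Let $e$ be a unit vector orthogonal to all columns, and put $v=(e,-e,0,\dots,0)/\sqrt2$. The $j$th block of $\Sigma v$ is
$$\mathbb E\big[\phi'(z_j)(\phi'(z_1)-\phi'(z_2))\big]\,e/\sqrt2 .$$
Hence $\Sigma v=\sigma v$ with $\sigma=\theta/(2\pi)$. Take $W^{(0)}=W^*+v/K$.

Columns $2,\dots,K$ are orthonormal. By Lemma 1(a) and interlacing, all but $d$ eigenvalues of $\Sigma$ exceed an absolute constant. The remaining ones exceed a constant depending on $\theta$. Thus $\limsup\operatorname{tr}\Sigma^{-1}/p\le C_0$, with $C_0$ independent of $\theta$.

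Put $E_t=(\mathbf I-\eta H)^t$, where now $H=(p/N)\Sigma^{1/2}A\Sigma^{1/2}$. By Proposition 1 and (5), uniformly in $t\le T$,
$$\sqrt{I(W_t)/I(W^{(0)})}\ge v^TE_tv-o_{\mathbb P}(1).$$
On the event (9), we have $0\preceq E_t\preceq\mathbf I$ and $\mathbf I-E_t\preceq\eta TH$. Two applications of Cauchy–Schwarz give, for any $u\neq0$,
$$v^TE_tv\ge\frac{\big(u^Tv-\sqrt{\eta T\,u^THu}\big)_+^2}{\|u\|^2}.$$

Take $u=\Sigma^{-1/2}y$ with $y=(\mathbf I-A/4)^kv$. By Lemma 3, quadratic forms in $y$ may be computed in the Gaussian model. There, the limiting spectral law of $A'$ has an atom $1-\alpha$ at zero and is supported in $[0,4]$. Letting $K\to\infty$ and then $k\to\infty$ gives
$$v^Ty\to1-\alpha,\qquad \|y\|^2\to1-\alpha,\qquad y^TAy\to0 .$$
Consequently $u^Tv\to(1-\alpha)/\sqrt\sigma$ and $u^THu\to0$. By (15) with $Q=\Sigma^{-1}$, the upper limit of $\|u\|^2$ is at most $(1-\alpha)^2/\sigma+\alpha(1-\alpha)C_0$. Therefore
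$$\min_{t\le T}v^TE_tv\ge\frac{1-\alpha}{1-\alpha+C_0\alpha\sigma}-o_{\mathbb P}(1).$$
Choosing $\theta$ small in terms of $\alpha$ and $\epsilon$ proves (b). ∎

## F Proofs of the preliminary lemmas

### F.1 Proof of Lemma 1

Put $s_j=\operatorname{sign}z_j$ and $Y=\sum_js_j\,u_j^Tx$. Almost surely, $2\langle\psi,U\rangle=x^T\sum_ju_j+Y$. Since $Y$ is even in $x$,
$$4\|U\|_\Sigma^2=\Big\|\sum_ju_j\Big\|^2+(\mathbb EY)^2+\operatorname{Var}Y .$$
The first term is $K$ times a projection of rank $d$, and the second has rank one. Cauchy–Schwarz gives $\Sigma\preceq K\mathbf I$. Parts (a) and (b) therefore follow from
$$\operatorname{Var}Y\ge c\|U\|_F^2,\qquad \|Y-\mathbb EY\|_{L^k}\le Ck\|U\|_F. \tag{16}$$

**The lower bound in (16).** Write $u_j=t_j\bar w_j+u_j^\perp$ with $u_j^\perp\perp\bar w_j$, and set $u_j'=t_j\bar w_j+4u_j^\perp$. For standard Gaussian $z$, the Hermite polynomials satisfy
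$$\mathbb E|z|He_4(z)=\mathbb E\operatorname{sign}(z)He_3(z)=-\sqrt{2/\pi}.$$
So the degree-four Hermite component of $Y$ has squared norm equal to a positive absolute constant times $\|\mathcal T\|^2$, where
$$\mathcal T=\sum_j\operatorname{Sym}(\bar w_j^{\otimes3}\otimes u_j').$$

Choose a linear map $R$ with singular values in $[1/\kappa,\kappa]$ that sends $\bar w_j$ to the $j$th coordinate vector. The summands of $R^{\otimes4}\mathcal T$ have disjoint supports, because index $j$ occurs at least three times in every entry of the $j$th summand. That summand has squared norm at least $\|Ru_j'\|^2/4$. Hence $\|\mathcal T\|^2\ge\kappa^{-10}\|U\|_F^2/4$.

**The upper bound in (16).** Let $E=\kappa^{-1}V(V^TV)^{-1}$, so that $\|E\|\le1$. Write $x=x'+E\mathsf g$, where $\mathsf g\sim\mathcal N(0,\mathbf I_K)$ and $x'\sim\mathcal N(0,\mathbf I-EE^T)$ are independent. Then $z_j=\mu_j+\mathsf g_j/\kappa$ with $\mu=V^Tx'$.

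The function $m(t)=\mathbb E\operatorname{sign}(t+\mathsf g_1/\kappa)$ is odd, and $m,m',m''$ are bounded. Given $x'$, the variables $\tilde s_j=s_j-m(\mu_j)$ are independent, bounded and centered, and $\mathbb E[\tilde s_j\mathsf g_j\mid x']=m'(\mu_j)/\kappa$. Put $(b_{jl})=U^TE$, which has Frobenius norm at most $\|U\|_F$. Then $Y=Y_1+Y_2+Y_3$, where
$$Y_1=\sum_jm(\mu_j)u_j^Tx+\kappa^{-1}\sum_jb_{jj}m'(\mu_j),$$
$$Y_2=\sum_j\Big[\tilde s_ju_j^Tx'+b_{jj}\big(\tilde s_j\mathsf g_j-m'(\mu_j)/\kappa\big)\Big],\qquad Y_3=\sum_{j\ne l}b_{jl}\tilde s_j\mathsf g_l .$$
We use the following consequence of Minkowski's inequality. If $y$ has subgaussian norm at most $C$, then $\|Qy\|$ has $L^k$ norm at most $C\sqrt k\|Q\|_F$.

- The gradient of $Y_1$ in $(x',\mathsf g)$ has length at most $C(\|Um(\mu)\|+\|U^Tx\|+\|U\|_F)$. The vector $m(\mu)$ is a centered Lipschitz image of a Gaussian vector, so it is subgaussian. The Gaussian inequality $\|f-\mathbb Ef\|_{L^k}\le C\sqrt k\,\|\,|\nabla f|\,\|_{L^k}$ (Pisier, 1986) bounds $\|Y_1-\mathbb EY_1\|_{L^k}$ by $Ck\|U\|_F$.

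- Given $x'$, the term $Y_2$ is a sum of independent centered subgaussian variables. Its variance proxy is at most $C(\|U^Tx'\|^2+\|U\|_F^2)$, which gives the same bound.

- For $Y_3$ we decouple as in Rudelson and Vershynin (2013). It equals four times the average of $\sum_{j\in\mathcal S,\,l\notin\mathcal S}b_{jl}\tilde s_j\mathsf g_l$ over uniform subsets $\mathcal S$ of $\{1,\dots,K\}$. Given $x'$ and $\mathsf g_{\mathcal S}$, this sum is centered Gaussian with standard deviation $\|b_{\mathcal S,\mathcal S^c}^T\tilde s_{\mathcal S}\|$. Its $L^k$ norm is therefore at most $Ck\|U\|_F$.

Since $Y_2$ and $Y_3$ have mean zero, (16) follows.

**Part (c).** We may assume $0\preceq Q\preceq\mathbf I$. Write $\psi=\frac12\mathbf 1\otimes x+\frac12s\otimes x$. The second-moment matrix of the first summand has rank $d$ and is dominated by $\Sigma$. After whitening, this summand thus has mean squared length at most $d$.

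Let $s_j^\varepsilon$ be $z_j/\varepsilon$ clipped to $[-1,1]$. Then $\mathbb E\|(s-s^\varepsilon)\otimes x\|^2\le C\varepsilon p$. The function $\|Q^{1/2}\Sigma^{-1/2}(s^\varepsilon\otimes x)\|$ has gradient of length at most $C(\sqrt K+\|x\|/\varepsilon)$. The Poincaré inequality with $\varepsilon=K^{-1/3}$ now gives
$$\operatorname{Var}\|Q^{1/2}\xi\|\le C\big(d+\varepsilon p+K+d/\varepsilon^2\big)\le CpK^{-1/3}.$$
Also $\mathbb E\|Q^{1/2}\xi\|^2=\operatorname{tr}Q\le p$. Comparing with an independent copy and applying Cauchy–Schwarz proves (c). ∎

### F.2 Proof of Lemma 2

Fix indices $j,k$ and values $t_j,t_k$ in the grid $\{r/K,2r/K,\dots,r\}$. Put
$$\zeta=\max\{|z_j|/t_j,\ |z_k|/t_k\},\qquad \pi_{jk}=t_jt_k\ \ (j\ne k),\qquad \pi_{jj}=t_j .$$
For $j\neq k$, the pair $(z_j,z_k)$ has a bounded density. In both cases, $\mathbb P(\zeta\le y)\le C\pi_{jk}(1+y)^2$.

For a unit vector $v$, write $v^Tx=v_1^Tx+\mathsf g$, where $v_1$ is the projection of $v$ onto the span of $\bar w_j,\bar w_k$. The Gaussian variable $\mathsf g$ is independent of $\zeta$ and has variance at most one. For small $r$, we have $|v_1^Tx|\le2\kappa r\zeta\le\zeta/8$. So $4|v^Tx|>\zeta$ implies $|v^Tx|\le2|\mathsf g|$.

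With $\varphi(y)=y_++y_+^2$, it follows that
$$Y_v:=\varphi(4|v^Tx|-\zeta)\le\varphi(8|\mathsf g|)\,\mathbf 1\{\zeta\le8|\mathsf g|\}.$$
Hence $\mathbb EY_v\le C\pi_{jk}$ and $\mathbb Ee^{cY_v}\le1+C\pi_{jk}$.

Let $\mathcal V$ be a $1/2$-net of the unit sphere with at most $5^d$ points. Apply the Chernoff bound, and take a union bound over $\mathcal V$ and the at most $K^4$ choices of $j,k,t_j,t_k$. With probability at least $1-q^{-d}$, all the sums $\sum_iY_v(x_i)$ are at most $C(n\pi_{jk}+d\log q)$. The unit ball lies in the convex hull of $2\mathcal V$, so convexity in $v$ gives
$$\sup_{\|v\|\le1}\sum_i\varphi(2|v^Tx_i|-\zeta_i)\le C(n\pi_{jk}+d\log q). \tag{17}$$

Given $\Delta$, let $t_j$ be the smallest grid value that is at least $\|\Delta_j\|$. Then $\sum_jt_j^2\le4r^2$. Let $y$ be the maximum of $|v^Tx|$ over the four vectors
$$\Delta_j/t_j,\qquad \Delta_k/t_k,\qquad u_j/\|u_j\|,\qquad u_k/\|u_k\|,$$
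where we may assume that $u_j,u_k\ne0$. If the indicators for $j$ and $k$ in $\Gamma$ both equal one, then $y\ge\zeta$, and so $y+y^2\le\varphi(2y-\zeta)$.

Expand $\Gamma^2$ over pairs $(j,k)$ and apply (17) to each of the four vectors:
$$\sum_i\Gamma(\Delta,U;x_i)^2\le C\sum_{j,k}\|u_j\|\|u_k\|(n\pi_{jk}+d\log q)\le C\big(n(r^2+r)+Kd\log q\big)\|U\|_F^2 .$$
Using only $j=k$ gives
$$\sum_i\Gamma(\Delta,U;x_i)\le C\sum_j\|u_j\|(nt_j+d\log q)\le C\big(nr+\sqrt Kd\log q\big)\|U\|_F .$$
The same expansion, with $\mathbb EY_v\le C\pi_{jk}$ in place of (17), gives $\mathbb E\Gamma^2\le Cr\|U\|_F^2$. Taking $U=\Delta$ and $r=\|\Delta\|_F$ proves the bound on $\mathbb E\rho^2$. ∎
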